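# Learning random ReLU networks of polynomial depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with two or more hidden layers are hard to learn in the worst case. For random networks, the best known guarantee is an approximation scheme at constant depth and constant accuracy. We show that a He-initialized ReLU network of width and input dimension $n$, and of any depth up to $n^c$, can be learned in polynomial time from noisy Gaussian examples, up to a fraction $n^{-c}$ of its variance. The algorithm reads the neurons of all layers at once from Hermite moments of order at most six. It then evaluates the recovered network through convex programs that keep estimation errors from compounding with depth.

## I. Soundings

Inaccessible interiors are often mapped through simple responses measured from outside. Diffraction locates the atoms of a crystal, and seismic waves locate the layers of the Earth. In learning theory this role belongs to the method of moments. For a network with one hidden layer and Gaussian inputs, the correlation of the output with a Hermite tensor is a sum of rank-one terms, one per neuron, and tensor decomposition recovers the weights [1, 2].

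Depth spoils this picture. With two hidden layers, learning is cryptographically hard even for Gaussian inputs and randomly perturbed weights. Daniely, Srebro and Vardi, who proved this, asked whether fully random networks can be learned efficiently [3]. They later gave an algorithm that is polynomial when both depth and accuracy are constants [4]. That leaves open vanishing error, already for two hidden layers, and it leaves open growing depth, where the existing results are lower bounds [5, 6].

Here we answer both questions for ReLU networks of equal widths with Gaussian inputs, up to a depth polynomial in the width. At finite width, every neuron that actually switches leaves its own term in the low-order moments of the output, however deep it lies. We isolate these terms by contracting several copies of the moments along a graph, and the weights between neurons then follow from explicit formulae. Using the weights is a separate problem, since small errors could grow exponentially over polynomially many layers. We solve it by requiring the computed activations to be spread over many directions, as the true ones are.

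Section II states the theorem and sets up coordinates. Section III recovers the parameters. After an interlude on two shortcuts in Section IV, Section V builds the predictor, and Section VI lists what remains open. The appendices contain the supporting proofs.

## II. Into the deep

### A. The problem and the theorem

Let $\sigma(z)=\max(z,0)$. For $x\in\mathbb R^n$ define
$$z^{(1)}=W^{(1)}x,\qquad z^{(\ell)}=W^{(\ell)}\sigma(z^{(\ell-1)}),\qquad F=a\cdot\sigma(z^{(L)}),\qquad f=\sqrt{2/n}\,F .$$
The matrices are $n\times n$, and all weights are independent centered Gaussians. Their variance is $1/n$ in $W^{(1)}$, $2/n$ in $W^{(2)},\dots,W^{(L)}$, and $1$ in $a$. Up to an overall scale this is He initialization [7]. An example consists of $x\sim\mathcal N(0,I_n)$ and the value $f(x)$, corrupted by independent centered noise of variance at most one.

**Theorem.** *There are absolute constants $c,C>0$ and a randomized algorithm with the following property. Let $n\ge C$ and $1\le L\le n^c$. Given $L$ and $n^7$ examples, the algorithm runs in time $n^C$ and returns a predictor $\hat f$, computable in time $n^C$, such that*
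$$\mathbb E_x\big[(\hat f(x)-f(x))^2\big]\le n^{-c}\operatorname{Var}_x f(x)$$
*with probability at least $1-n^{-c}$ over the weights, the examples and the algorithm's coins.*

Time counts arithmetic operations. We treat convex programs and spectral computations as exact, since inverse-polynomial precision suffices throughout.

It is enough to prove the conclusion, with absolute exponents, along every sequence with $L=n^{o(1)}$. Indeed, if it then failed for arbitrarily large $n$ in every range $L\le n^{1/k}$, a diagonal choice would give a failing sequence with $L=n^{o(1)}$. **We assume $L=n^{o(1)}$ from now on.**

Write $|\cdot|$ for the Euclidean norm of all the entries of an array, and $\|\cdot\|$ for the operator norm. We use three relations.

- $X\lesssim Y$, or $X=\tilde O(Y)$, means that for all $\epsilon,K>0$ we have $|X|\le n^\epsilon Y$ except with probability $O(n^{-K})$, uniformly in suppressed indices. It absorbs powers of $L$.
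- $X\ll Y$ means that $|X|\le n^{-c}Y$ except with probability $n^{-c}$, for some absolute $c>0$ and all large $n$.
- $X\approx Y$ means $|X-Y|\ll\sqrt n$.

A matrix $M$ is *bounded* if $\|M\|\lesssim1$. It is *flat* if, in addition, its entries are $\lesssim n^{-1/2}$. A tensor is bounded if every flattening with at least one leg on each side is bounded.

If $\hat X\approx X$ and $X$ is bounded, we can *clip* $\hat X$ by projecting it onto the convex set where these operator norms are at most $n^\eta$. This does not increase the error. At each of its finitely many uses, $\eta$ denotes a new absolute constant, small compared with the accuracy exponent reached so far. Factors $n^{O(\eta)}$ are then absorbed by $\ll$.

### B. All layers in one equation

The correlation map of a ReLU layer is [8]
$$\kappa(\rho)=\tfrac1\pi\Big[\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\Big],\qquad \kappa'(\rho)=1-\tfrac1\pi\arccos\rho .$$
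Let $K_\ell$ be its $(\ell-1)$-fold iterate and put $s_\ell^2=1-K_\ell(0)$. The difference $s_\ell^2-s_{\ell+1}^2$ is of order $s_\ell^3$, so $s_\ell$ is of order $1/\ell$ [9].

Label all $nL$ hidden neurons by one index. For a neuron $j$ in layer $\ell$, set $u_j=z_j/s_\ell$ and $m_j=\mathbb E_xu_j$. Let $\phi(m)=\mathbb E\,\sigma(m+G)$ with $G$ standard Gaussian. Then $\phi'=\Phi$ is the Gaussian distribution function, $\phi''$ is the Gaussian density, and $\phi^{(k)}=(-1)^k\mathrm{He}_{k-2}\,\phi''$ for $k\geq2$. Let $\phi_k$ be the vector with entries $\phi_{k,j}=\phi^{(k)}(m_j)$, and define
$$D=\operatorname{diag}(\phi_1),\qquad \Gamma(x)=\operatorname{diag}(1_{u_j>0}),\qquad \Psi=\Gamma-D,\qquad \xi=\Psi u-\phi_2 .$$
We call the entries of $\Gamma$ *gates*. Substituting $\sigma(u)=Du+\xi+\phi_2$ in every layer gives the exact identities
$$u=m+Vx+J(\xi-\mathbb E_x\xi),\qquad F=\mathbb E_xF+w\cdot x+\beta\cdot(\xi-\mathbb E_x\xi). \tag{NET}$$
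Here $J$ is strictly block lower triangular, $\beta=B^{\top}a$, $w=s_L(D^{(L)}V^{(L)})^{\top}a$, and the blocks are
$$\begin{aligned}
V^{(\ell)}&=s_\ell^{-1}\,W^{(\ell)}D^{(\ell-1)}\cdots D^{(1)}W^{(1)},\\
J^{(\ell,k)}&=s_ks_\ell^{-1}\,W^{(\ell)}D^{(\ell-1)}\cdots D^{(k+1)}W^{(k+1)},\\
B^{(k)}&=s_k\,D^{(L)}W^{(L)}\cdots D^{(k+1)}W^{(k+1)} .
\end{aligned}$$
Differentiating (NET) gives, almost everywhere,
$$\nabla F=w+V^\top g,\qquad g=\Psi(\beta+J^\top g). \tag{GRAD}$$

Write the rows of $V$ as $v_j=r_je_j$ with $|e_j|=1$. Negating $u_j$, $m_j$, $v_j$ and row $j$ of $J$ leaves $\xi_j$ unchanged and preserves both displays. We therefore never need the sign of $e_j$.

### C. Related work

The closest result is that of Daniely, Srebro and Vardi [4]. They learn random networks of constant depth to error $\epsilon$ in time $n^{\mathrm{poly}(1/\epsilon)}$ by polynomial approximation. Their theorem allows more general widths, activations and input distributions than ours, but its exponent diverges as $\epsilon\to0$ or $L\to\infty$. The algorithm of [10] handles arbitrary weights in time exponential in the number of neurons. The statistical-query lower bounds at superlogarithmic depth [5, 6] concern sign or centered activations, under which distinct inputs decorrelate exponentially fast. Our algorithm sees the labels only through finitely many moment tensors, and shows that the standard ReLU behaves differently.

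Several ingredients have precedents. The $v_j$ are averaged versions of the entangled weights of [11], which are recovered there from Hessian queries to smooth networks. Biases are read from the Hermite recurrence in [2]. Integrating out one layer at a time, and separating coincident from distinct neuron indices, are techniques of finite-width perturbation theory [12]. Gaussian approximations are propagated through a fixed network in [13], and our two-copy justification follows [14].

Tensor networks are used for estimation in [15], and clipping followed by random contraction is due to [16, 17]. Long matrix products and sparse changes of gates are controlled as in [18]. Section V uses a potential argument in the manner of Blackwell [19] and the Gaussian rotation of Maurey and Pisier [20].

## III. Neurons from moments

### A. Moments are sums of trees

For a function $h$, let $T_k[h]=\mathbb E_x[h(x)\mathrm{He}_k(x)]$, where $\mathrm{He}_k(x)$ is the Hermite tensor. For smooth $h$ this equals $\mathbb E_x\nabla^kh$. Since $\mathbb E|\mathrm{He}_k(x)|^4=O(n^{2k})$ and $\mathbb E_xf^4\lesssim1$, averages over $n^7$ examples estimate $T_k[F]$ with error $\lesssim1$ for $k\le6$.

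Put $A_1(j)=v_j$, and for $k\ge2$ define
$$X_k(j)=\sum_{\pi:\,|\pi|\ge2}\phi_{|\pi|,j}\bigotimes_{b\in\pi}A_{|b|}(j),\qquad A_k(i)=\sum_jJ_{ij}X_k(j),\qquad A_k=\sum_j\beta_jX_k(j). \tag{TREE}$$
Here $\pi$ runs over the partitions of the $k$ legs.

**Proposition 1** (Appendix B). *We have $T_1[F]\approx w$, and $T_k[F]\approx A_k$ for $2\le k\le6$.*

Unrolling (TREE) writes $A_k$ as a sum over rooted trees in which every node has at least two children. For $k\ge3$, whenever the root has exactly two children, we sum over its neuron index. This produces one of
$$y_j=\sum_l\beta_l\phi_{2,l}J_{lj}v_l,\qquad H_{ij}=\sum_l\beta_l\phi_{2,l}J_{li}J_{lj}.$$

Thus $A_k$ is a sum of $O(1)$ *diagrams*. A diagram is a tree whose nodes have degree at least three, counting legs. Each node carries a summed neuron index and a weight $\lesssim1$. Each internal edge carries $J$, $J^\top$ or $H$. Each leg at a node with index $j$ carries $e_j$, except for at most one leg of the diagram, which carries $y_j$.

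The one-node diagrams add up to $\sum_jZ_k(j)$, where
$$Z_k(j)=\beta_j\phi_{k,j}\,v_j^{\otimes k}+\phi_{k-1,j}\sum_{\text{slots}}v_j\otimes\cdots\otimes y_j\otimes\cdots\otimes v_j .$$
These are the terms that we want to isolate. The other diagrams cannot be treated as small errors.

### B. A sieve made of triangles

Call a simple graph $\mathcal G$ on at least five vertices *admissible* if one vertex, the hub, is adjacent to all the others, and the graph stays connected when the hub is removed. The hub has at most one open leg, and every other vertex has exactly one. Let $\mathcal G(A)$ be the tensor obtained by placing at each vertex the $A_k$ of the appropriate order and contracting along the edges. We use only orders $k\le6$.

**Proposition 2** (Appendix C). *If $\hat A_k\approx A_k$ are clipped, then*
$$\mathcal G(\hat A)\approx\sum_j\mathcal G(Z(j)). \tag{SIEVE}$$
*This remains true if any set of the terms $Z(j)$ is deleted both from $A$ and from the sum.*

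The tensors $Z_k(j)$ are not of rank one, because of $y_j$. A signed combination of graphs corrects this.

Take a hub with no open leg, and three pairs of further vertices. Join the two vertices of each pair. Between any two pairs, put either the parallel or the crossed perfect matching, with a minus sign for crossed. This gives a signed sum of eight admissible graphs, with $A_6$ at the hub and $A_5$ elsewhere.

To evaluate this sum on $Z(j)$, let $y_j^\perp$ be the part of $y_j$ orthogonal to $e_j$. Work in the plane with orthonormal basis $e_j$, $y_j^\perp/|y_j^\perp|$, choosing any second vector if $y_j^\perp=0$. In a plane, $\delta_{ac}\delta_{bd}-\delta_{ad}\delta_{bc}=\varepsilon_{ab}\varepsilon_{cd}$, with $\varepsilon$ the antisymmetric symbol. The signed matchings therefore join the two vertices of each pair by two copies of $\varepsilon$.

Fixing two legs of $Z=Z_5(j)$ in this basis gives $Z_{22}=0$ and $Z_{12}=\tau_je_j^{\otimes3}$, where $\tau_j=\phi_{4,j}r_j^4|y_j^\perp|$. Each pair thus becomes
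$$Z_{11}\otimes Z_{22}+Z_{22}\otimes Z_{11}-2Z_{12}\otimes Z_{12}=-2\tau_j^2\,e_j^{\otimes6}.$$
Put $t_{k,j}=\beta_j\phi_{k,j}r_j^k$. The hub contributes $t_{6,j}+\tilde O(n^{-1/2})$, because $\langle e_j,y_j\rangle\lesssim n^{-1/2}$ by Lemma A3. Hence we can compute a tensor
$$\hat Y\approx\sum_j\lambda_je_j^{\otimes6},\qquad\lambda_j=-8\tau_j^6\,t_{6,j}. \tag{Y}$$

**Proposition 3** (Appendix D). *Given $\hat Y\approx\sum_j\lambda_je_j^{\otimes6}$ with $\lambda_j\lesssim1$, one can compute a list of unit vectors in polynomial time. All but $\ll n$ of them lie within $\ll1$ of $\pm e_j$, for distinct neurons $j$ with $\lambda_j\ne0$. These matched neurons include all but $\ll n$ of those with $|\lambda_j|\ge n^{-\eta}$.*

Call a set of neurons *negligible* if the sum of $\phi_{2,j}$ over it is $\ll n$. By Lemma A3, the factors of $\lambda_j$ other than powers of $\phi_{2,j}$ are polynomially small for only $\ll n$ neurons outside the last layer. So Proposition 3, applied to (Y), finds every neuron outside the last layer up to a negligible set. The last layer has $y_j=0$ and needs a second round.

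### C. Reading off the parameters

**Proposition 4** (Appendix C). *The following hold up to errors of total Euclidean norm $\lesssim1$ over all neuron indices. For $3\le k\le6$,*
$$A_k(e_i^{\otimes(k-1)},\cdot)=Z_k(i)(e_i^{\otimes(k-1)},\cdot),\qquad A_k(e_i^{\otimes k})=t_{k,i}. \tag{P1}$$
*For $k=2,3$ and $i\neq j$, with $O_{ij}=\beta_j\phi_{3,j}J_{ji}+\phi_{2,j}H_{ij}$,*
$$P^{(k)}_{ij}:=A_{k+2}(e_i^{\otimes k},e_j^{\otimes2})=r_i^kr_j^2\big[\beta_i\phi_{k+1,i}\phi_{2,j}J_{ij}+\phi_{k,i}O_{ij}\big]. \tag{P2}$$

We can estimate the left sides for listed neurons. The matrix of listed vectors is $\approx$ the matrix with rows $\pm e_j$ at matched positions and zero rows elsewhere. Clip it, keeping its rows in the unit ball. Its row-wise tensor powers then have operator norm at most $n^\eta$ and are $\approx$ their targets. The left sides are built from products of these matrices with flattenings of $A_k$, so replacing one factor at a time preserves $\approx$.

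*The last layer.* With $\zeta_j=Z_6(j)(e_j^{\otimes5},\cdot)$, we have
$$Z_6(j)=\sum_{\text{slots}}e_j\otimes\cdots\otimes\zeta_j\otimes\cdots\otimes e_j-5\langle\zeta_j,e_j\rangle\,e_j^{\otimes6}.$$
By (P1) and the same replacement argument, we can estimate the sum of $Z_6(j)$ over the neurons found so far. The sum over a negligible set has norm $\lesssim(\sum\phi_{2,j}^2)^{1/2}\ll\sqrt n$. So we can subtract from $A_6$ all the $Z_6(j)$ outside the last layer.

Clip the result and apply (SIEVE) with the complete graph on six vertices and six open legs. This gives $\sum_jt_{6,j}^6e_j^{\otimes6}$, summed over the last layer. Proposition 3 now finds that layer up to a negligible set. We merge the two lists.

*Single neurons.* The Hermite recurrence reads
$$t_{k+2}=-mr\,t_{k+1}-(k-1)r^2\,t_k,\qquad k\ge2 .$$
The cases $k=3,4$ form a linear system for $(mr,r^2)$, with determinant
$$3t_4^2-2t_3t_5=\beta^2\phi_2^2\,r^8(m^4+3).$$
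The case $k=2$ then gives $t_2$, and hence $\beta$. By Lemma A3, $r^2$ also identifies the layer.

*Pairs of neurons.* Since $\phi_3^2-\phi_2\phi_4=\phi_2^2$, eliminating $O_{ij}$ from (P2) gives
$$\phi_{3,i}r_i^{-2}P^{(2)}_{ij}-\phi_{2,i}r_i^{-3}P^{(3)}_{ij}=\beta_i\phi_{2,i}^2\;J_{ij}\;\phi_{2,j}r_j^2 .$$

*Stability of the divisions.* For some absolute $c$, all but $n^{1-c}$ list entries are matched and have $t_3,\dots,t_6$ estimated within $n^{-c}$. Call these entries accurate. Discard every entry whose estimated determinant is below $n^{-\eta}$. By Lemma A3 this loses only a negligible set.

For the remaining accurate entries, all denominators are at least $n^{-O(\eta)}$. Their scalars therefore have errors $n^{-c+O(\eta)}$, and their layers are correct. Truncate all computed scalars and reciprocals at a level $n^{O(\eta)}$ above their true values. The inaccurate entries then contribute norm at most $n^{(1-c)/2+O(\eta)}$ to each array.

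In the analysis, we match each inaccurate entry to a new *dummy* neuron, placed in the layer claimed for it, all of whose parameters and variables are zero. Let $\Pi$ be the coordinate projection onto the listed neurons. We have obtained
$$\hat V\approx\Pi V,\quad\hat J\approx\Pi J\Pi,\quad\hat m\approx\Pi m,\quad\hat\beta\approx\Pi\beta,\quad\hat w\approx w. \tag{PAR}$$
There are $\ll n$ dummies, and the unlisted neurons form a negligible set. Since the layers are known, we make $\hat J$ strictly block lower triangular. From $\hat m$ we compute $\hat D\approx\Pi D$ and $\hat\phi_2\approx\Pi\phi_2$.

## IV. Interlude: two shortcuts

### A. Fitting a polynomial

The moments that reveal a deep network carry very little of its variance. Let $f_i$ be the Hermite component of $f$ of degree $i$. By Lemma A1, applied to the output layer,
$$\mathbb E\sum_{i\ge1}\rho^i\,\mathbb E_xf_i^2=K_{L+1}(\rho)-K_{L+1}(0)+\tilde O(n^{-1/2}).$$
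At $\rho=1$ this says that the expected variance is of order $L^{-2}$.

Now take $\rho=1-1/(2k)$, so that $\rho^i\ge1/2$ for $i\le k$. Then $\rho\le K_{l+1}(0)$ for some $l=O(\sqrt k)$, and the main term is at most $s_{L+1}^2-s_{L+1+l}^2=O(\sqrt k\,L^{-3})$.

Degrees up to $k$ thus carry a fraction $O(\sqrt k/L)+o(1)$ of the expected variance. Polynomial regression needs degree $\Omega(L^2)$ to capture even half of it.

### B. Running the estimated network

One could instead insert (PAR) into (NET). But (PAR) allows errors of order one in operator norm, along a small set of unknown directions. A direct bound then loses a factor at every layer. The scalar output may also lie along one of these directions. The next section deals with both difficulties.

## V. Prediction

### A. Guessing the gates

Let $x$ be a fresh Gaussian input. We first check that the unlisted neurons do not matter:
$$(I-\Pi)\Psi(x)\approx0,\qquad(I-\Pi)\xi(x)\approx0. \tag{QUIET}$$
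All but $\ll n$ of them have $\phi_{2,j}\le n^{-c}$, and hence $|m_j|\ge\sqrt{c\log n}$. By Lemma A1, only $\ll n$ neurons have $|u_j-m_j|\ge\sqrt{c\log n}$. For the rest, $|\Psi_{jj}|=\Phi(-|m_j|)\le\phi_{2,j}$. This proves the first relation. The second follows because $u_j\lesssim1$.

Fix $p=n^{-\gamma}$. Take the absolute constant $\gamma>0$ so small that (PAR), the estimates following it, (QUIET) and $\mathbb E_x\xi\approx0$ (Lemma A4) all hold with error at most $p^{20}\sqrt n$. Clip $\hat V$ and $\hat J$ at operator norm $1/p$. Let $\Delta$ stand for any of the three matrices
$$\hat J-\Pi J\Pi,\qquad(\hat J-\Pi J\Pi)^\top,\qquad(\hat V-\Pi V)^\top .$$
Then $|\Delta^\top\Delta|\le2p^{19}\sqrt n$.

Call a vector $q$ *safe* if $|\Delta q|\le p^4\sqrt n$ for all three. The learner cannot check safety. It instead imposes the convex constraints
$$|q|^2\le n/p,\qquad\langle q,Sq\rangle\le\sqrt n\,|S|/p, \tag{TEST}$$
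where the positive semidefinite matrix $S$ will be chosen in Section V.B.

The learner maintains guessed gates $\Gamma'$. Put $\Psi'=\Gamma'-\hat D$ on listed neurons and $\Psi'=0$ on the others. Let $\mathbb B$ be the unit ball, and let $\mathbb K$ be the convex hull of the unit vectors with at most $pn$ nonzero entries. Linear optimization over $\mathbb K$ amounts to sorting, so the following programs are solvable in polynomial time.

**Forward step, for $\ell=1,\dots,L$.** Find $\xi'$, supported on the listed neurons below layer $\ell$, that obeys (TEST) and, on those neurons,
$$\xi'-\Psi'u'+\hat\phi_2\in\sqrt n\,(p^4\,\mathbb B+p^3\,\mathbb K),\qquad u':=\hat m+\hat Vx+\hat J\xi'. \tag{FWD}$$
Then reset $\Gamma'_{jj}=1_{u'_j>0}$ in *all* layers up to and including $\ell$.

**Backward step.** Find $g'$, supported on the listed neurons, that obeys (TEST) and
$$|g'-\Psi'(\hat\beta+\hat J^\top g')|\le p^{1/3}\sqrt n. \tag{BWD}$$
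Return $G_S(x)=\hat w+\hat V^\top g'$.

We use a fixed deterministic solver, and return $0$ if some program is infeasible.

**Proposition 5.** *Let $S$ be chosen before $x$ is drawn. Outside an event of probability $n^{-c}$, if every solution found is safe, then all the programs are feasible and $|G_S(x)-\nabla F(x)|\lesssim p^{1/3}\sqrt n$.*

*Proof.* **The true vectors.** By Lemma A4, the matrices $\mathbb E_x\xi\xi^\top$ and $\mathbb E_xgg^\top$ have Euclidean norm $\lesssim\sqrt n$. Apply Cauchy–Schwarz and Markov's inequality. Outside an event of probability $n^{-c}$, the vector $\Pi g$ and the $L$ truncations of $\Pi\xi$ all obey (TEST) and satisfy $|\Delta q|\le p^5\sqrt n$.

**Sparse changes of gates.** The matrix $\mathcal R=(I-J\Psi)^{-1}J$ is given by the formula for $J$ with $\Gamma$ in place of $D$. By Lemma A2 it has the property

> $(*)$ it is bounded, and each of its submatrices with at most $2pn$ rows and columns has norm $\lesssim\sqrt p$.

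Suppose that $\Psi'=\Psi+\Theta+\Theta'$ with diagonal $\Theta,\Theta'$, where $\Theta$ has at most $2pn$ nonzero entries, $\|\Theta\|\le2$ and $\|\Theta'\|\le p^4$. Then $\mathcal R'=(I-J\Psi')^{-1}J$ also has property $(*)$. Indeed, adding $\Theta$ gives $\sum_k\mathcal R(\Theta\mathcal R)^k$, a geometric series of ratio $\lesssim\sqrt p$. Adding $\Theta'$ changes the result by $\lesssim p^4$ in operator norm.

**The invariant.** Let $\mathcal W$ be the set of genuine listed neurons whose current guess is wrong. We show by induction that
$$\#\mathcal W\le pn,\qquad|u_{\mathcal W}|\le p^3\sqrt n. \tag{INV}$$
Initially $\mathcal W$ is empty. Assume (INV) before step $\ell$. For the analysis, set $\Psi'=\Psi$ in the layers not yet guessed. By (INV), (QUIET) and $\hat D\approx\Pi D$, the matrix $\Psi'$ has the form just considered.

The truncation of $\Pi\xi$ is feasible. Its residual in (FWD) is $(\Gamma-\Gamma')u+\tilde O(p^5\sqrt n)$, and the first term lies in $p^3\sqrt n\,\mathbb K$ by (INV).

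Now let $\xi'$ be any safe solution, and put $d=\xi'-\xi$ below layer $\ell$. By (NET) and safety, $u'=u+Jd+\tilde O(p^4\sqrt n)$ on the listed neurons up to layer $\ell$. Use (FWD) on listed neurons and (QUIET) on unlisted ones. Below layer $\ell$, this gives
$$d=\Psi'Jd+\omega+\tilde O(p^4\sqrt n),\qquad\omega\in2p^3\sqrt n\,\mathbb K .$$
By triangularity, $Jd=\mathcal R'\omega+\tilde O(p^4\sqrt n)$ up to layer $\ell$. Property $(*)$ then yields two bounds. The whole vector $u'-u$ has norm $\lesssim p^3\sqrt n$, and its restriction to any $pn$ coordinates has norm $\lesssim p^{7/2}\sqrt n$.

A new guess can be wrong only if $|u_j|\le|u'_j-u_j|$. By Lemma A1, $\lesssim p^2n$ genuine neurons have $|u_j|\le p^2$. By the first bound, $\lesssim p^2n$ have $|u_j'-u_j|>p^2$. So the new $\mathcal W$ has at most $pn$ elements. The second bound then gives $|u_{\mathcal W}|\lesssim p^{7/2}\sqrt n$.

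This restores (INV) with a power of $n$ to spare. The same random bounds serve at every step, so nothing accumulates with $\ell$.

**The backward step.** The entries of $\beta+J^\top g$ are $\lesssim1$ by Lemma A4. Hence
$$g=\Psi'(\beta+J^\top g)+\tilde O(\sqrt{pn}),$$
and $|g-\Pi g|\lesssim p^{20}\sqrt n$ by (QUIET). It follows that $\Pi g$ is feasible. Any safe solution $g'$ obeys the displayed equation with error $\lesssim p^{1/3}\sqrt n$. Since $(I-\Psi'J^\top)^{-1}=I+\Psi'\mathcal R'^{\top}$ is bounded, $|g'-g|\lesssim p^{1/3}\sqrt n$. Safety and (GRAD) finish the proof. ∎

### B. Rehearsal

The learner chooses $S$ by practicing on inputs that it generates itself. Start with $S_0=0$. For $t=1,\dots,n$, draw a Gaussian $x_t$ and run the procedure with $S_{t-1}$. Then set
$$S_t=S_{t-1}+\sum_qqq^\top,$$
where the sum is over the at most $L+1$ solutions found.

Put $\alpha=(L+1)/p$. By (TEST),
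$$|S_t|^2\le|S_{t-1}|^2+2\alpha\sqrt n\,|S_{t-1}|+\alpha^2n^2 .$$
Induction gives $|S_t|\le\alpha(t\sqrt n+n\sqrt t)$. Therefore
$$\sum_t\sum_q|\Delta q|^2=\langle\Delta^\top\Delta,S_n\rangle\lesssim p^{18}n^2 .$$
So only a fraction $\lesssim p^{10}$ of the rounds produce an unsafe solution.

Choose $t$ uniformly at random and freeze $S=S_{t-1}$. Given the weights and the estimates, the pair $(S,x)$ with $x$ fresh has the same law as $(S_{t-1},x_t)$. Proposition 5 therefore gives $G_S(x)\approx\nabla F(x)$.

Finally, project $G_S$ onto the ball of radius $n^{1/2+\eta}$, which controls the error on the exceptional event. Markov's inequality gives
$$\mathbb E_x|G_S(x)-\nabla F(x)|^2\ll n. \tag{G}$$

### C. From gradients to values

Let $x'$ be an independent Gaussian vector and let $\theta$ be uniform on $[0,\pi/2]$. Put
$$x_\theta=x\sin\theta+x'\cos\theta,\qquad\dot x_\theta=x\cos\theta-x'\sin\theta .$$
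Integration along the arc gives
$$F(x)-\mathbb E_xF=\tfrac\pi2\,\mathbb E_{\theta,x'}\big[\nabla F(x_\theta)\cdot\dot x_\theta\big].$$
The vectors $x_\theta$ and $\dot x_\theta$ are independent standard Gaussians. Replacing $\nabla F$ by $G_S$ thus costs at most $\pi^2/4$ times the left side of (G) in mean square. Replacing the expectation by an average over $n$ pairs $(\theta,x')$, drawn once and stored, costs $O(n^{2\eta})$ in expectation.

Add the empirical estimate of $\mathbb E_xF$ and multiply by $\sqrt{2/n}$. The resulting predictor satisfies $\mathbb E_x(\hat f-f)^2\ll1$. On the other hand,
$$\operatorname{Var}_xf\ge\tfrac2n|T_1[F]|^2\ge n^{-o(1)}$$
except with probability $n^{-c}$, by Proposition 1 and Lemma A3. Every step runs in polynomial time with an absolute exponent. This proves the Theorem. ∎

## VI. Open water

A typical ReLU network remains learnable in polynomial time at depths where polynomials of any fixed degree explain a vanishing part of it. The result has clear limits. The exponents are far from practical, the predictor is a program rather than a network of the original shape, and the error stops at $n^{-c}$. Arbitrary accuracy in time $\mathrm{poly}(n,1/\epsilon)$ is not proved here, nor is any extension to other input distributions.

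It would be especially interesting to find the true limit on the depth. Our estimates need the layer kernels to concentrate, which ceases when depth and width are comparable. Whether learning becomes hard at that point, or earlier, is open.

## Appendix A: One layer at a time

We use the following standard facts.

1. An average of $n$ independent variables of bounded subexponential norm deviates from its mean by $t\le1$ with probability at most $2e^{-cnt^2}$ [21].
2. If $a$ is standard Gaussian and independent of $M$, then $a^\top Ma-\operatorname{tr}M\lesssim|M|$ and $|Ma|\lesssim|M|$ [21].
3. For $q\ge2$, the $L^q$ norm of a vector-valued Gaussian polynomial of degree $k$ is at most $C_q^k$ times its $L^2$ norm [22].
4. For symmetric $d\times d$ matrices $M_i$ and independent standard Gaussians $G_i$, we have $\mathbb E\|\sum G_iM_i\|\le(2\|\sum M_i^2\|\log2d)^{1/2}$ [23].

Given the inputs and the earlier layers, the neurons of a layer are independent and identically distributed. Let $\Lambda$ be a layer block of $D$ or of $\Gamma(x)$. Its $j$th entry is a function $\lambda(W_j)$ of the $j$th row of weights, with $\lambda(W_j)^2+\lambda(-W_j)^2\le1$. For any $q$ determined by the earlier layers, symmetry of the weights gives
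$$\mathbb E|\Lambda Wq|^2\le|q|^2,\qquad\mathbb E|\Lambda Wq|^{2k}\le\big(1+O_k(1/n)\big)|q|^{2k}. \tag{A0}$$

Thus all forward and backward quantities have polynomially bounded moments of every order. Their $\lesssim$ bounds hold in every $L^q$, and may be averaged over inputs.

**Lemma A1.** *Let $x,x'$ be standard Gaussian with correlation $\rho\in[0,1]$. Let $Q_\ell(x,x')$ be the covariance of $z_j(x)$ and $z_j(x')$ in layer $\ell$, given the inputs and the earlier layers. Then*
$$Q_\ell=K_\ell(\rho)+\tilde O(n^{-1/2}).$$
*For independent $x,x'$, the triple $(m_j,\,u_j(x)-m_j,\,u_j(x')-m_j)$ is conditionally a centered Gaussian with covariance*
$$\operatorname{diag}\big(K_\ell(0)/s_\ell^2,\,1,\,1\big)+\tilde O(n^{-1/2}).$$
*In the first layer $m_j=0$.*

*Proof.* We have $Q_{\ell+1}=\frac2n\sum_j\sigma(z_j(x))\sigma(z_j(x'))$. By Fact 1, each layer multiplies the variances by $1+\tilde O(n^{-1/2})$, and applies $\kappa$ to the correlation with error $\tilde O(n^{-1/2})$. Since $\kappa$ is 1-Lipschitz, these errors only add. The second claim follows by averaging the first over one or both inputs. ∎

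**Lemma A2.** *All products of consecutive factors $\Lambda W$ are bounded, and so are $V,J,B,\mathcal R$. For fixed $\gamma\in(0,1]$ and $p=n^{-\gamma}$, all submatrices of $J$ and $\mathcal R$ with at most $2pn$ rows and columns simultaneously have norm $\lesssim\sqrt p$. The columns of $B$ satisfy $|B_j|^{-1}\lesssim1$.*

*Proof.* By (A0) and Fact 1, one factor increases $|q|^2$ by more than a factor $1+1/L$ with probability at most $2e^{-cn/L^2}$. A product therefore maps a fixed unit vector to one of norm at most $2$, except with probability $2Le^{-cn/L^2}$. Split the coordinates into groups of size at most $n/(L^2\log n)$, and take a net of the unit sphere in each group. This proves boundedness.

For the submatrices, treat the $L^2$ blocks separately. Sparse unit vectors have nets of size $\exp(O(pn\log n))$. Propagate a net vector up to the last weight matrix of the block. Its image under that matrix, paired with a second net vector, is Gaussian with variance $\lesssim1/n$. A union bound gives the claim.

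For the lower bound, let $G$ be the standardized value of $W_j\cdot q$. In a layer $\ell\ge2$,
$$\mathbb E|DWq|^2=|q|^2\big(1-2\,\mathbb E[\Phi(m_j)\Phi(-m_j)G^2]\big)\ge|q|^2\max\big(\tfrac12,\,1-C/\ell\big).$$
Here we used that $m_j$ has standard deviation of order $\ell$, and that $\mathbb E[G^2\mid m_j]\le1+m_j^2/\operatorname{Var}m_j$. The product of these factors is at least $cL^{-C'}$, and Fact 1 controls the fluctuations. ∎

**Lemma A3.**

1. *In layer $\ell$ we have $r_j^2=R_\ell+\tilde O(n^{-1/2})$, for computable numbers $1=R_1>R_2>\cdots$. These numbers and their gaps are at least $cL^{-C}$. Also $n/|w|^2\lesssim1$.*
2. *We have $m_j,\beta_j\lesssim1$. The matrices with rows $e_j$ and with rows $y_j$ are bounded. The matrices $J$, $H$, $(\langle e_i,y_j\rangle)$ and $(\langle e_i,e_j\rangle1_{i\ne j})$ are flat.*
3. *For each absolute $\eta>0$, only $\ll n$ neurons have $|\beta_j|$, $|\mathrm{He}_2(m_j)|$ or $|\mathrm{He}_4(m_j)|$ below $n^{-\eta}$. The same holds for $|y_j^\perp|$ outside the last layer.*

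*Proof.* (1) For $j$ in layer $\ell+1$, Fact 2 gives
$$r_j^2=\frac{s_\ell^2}{s_{\ell+1}^2}\cdot\frac2n\sum_{i\text{ in layer }\ell}\Phi(m_i)^2r_i^2+\tilde O(n^{-1/2}).$$
By Lemma A1 and the Gaussian orthant formula, $\frac2n\sum_i\Phi(m_i)^2=\chi_\ell+\tilde O(n^{-1/2})$, where $\chi_\ell=\kappa'(1-s_\ell^2)$. Define $R_{\ell+1}=R_\ell\,\chi_\ell s_\ell^2/s_{\ell+1}^2$. Since
$$s_\ell^2\ \ge\ s_{\ell+1}^2=\int_{1-s_\ell^2}^1\kappa'\ \ge\ s_\ell^2(\chi_\ell+cs_\ell),$$
the ratio $R_{\ell+1}/R_\ell$ lies between $\max(\frac12,1-C/\ell)$ and $1-c'/\ell$. So the errors only add, and the stated bounds follow. Fact 2 also gives $|w|^2=\frac n2s_L^2\chi_LR_L+\tilde O(\sqrt n)$.

(2) The bounds on $m_j$ and $\beta_j=a\cdot B_j$ are Gaussian tail bounds. Boundedness of all the matrices then follows from Lemma A2 and part (1). Flatness of $J$ is Lemma A2 with $\gamma=1$.

If $i\ne j$ and $i$ is not in an earlier layer than $j$, then $\langle v_i,v_j\rangle$ is Gaussian in the row $W_i$, with variance $\lesssim1/n$.

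Both $H_{ij}$ and $\langle e_i,y_j\rangle$ have the form $a\cdot B(\phi_2\circ J_{\cdot j}\circ q)$. Here $\circ$ is the entrywise product, and $q$ is independent of $a$ with $|q|\lesssim1$. They are $\lesssim n^{-1/2}$ because $J$ is flat.

(3) Each $\beta_j$ is conditionally Gaussian with variance $n^{-o(1)}$. For $\ell\ge2$, each $m_j$ is conditionally Gaussian with variance bounded below. In the first layer, $\mathrm{He}_2(0)$ and $\mathrm{He}_4(0)$ are nonzero. Markov's inequality gives the first claim.

For the second, write $y_j=M_ja$, where $M_j=V^\top\operatorname{diag}(q)B^\top$ and $q=\phi_2\circ J_{\cdot j}$. Then $\|M_j\|\lesssim n^{-1/2}$, so $|y_j|^2=|M_j|^2+\tilde O(n^{-1/2})$. Moreover,
$$|M_j|^2=\sum_lq_l^2r_l^2|B_l|^2+q^\top\Omega q,\qquad\Omega_{ll'}=\langle v_l,v_{l'}\rangle\langle B_l,B_{l'}\rangle1_{l\ne l'}.$$
By part (2), $|\Omega|\lesssim1$. So the values $q^\top\Omega q$, as $j$ varies, form a vector of norm $\lesssim1$. They exceed $n^{-1/4}$ for only $\ll n$ neurons.

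The first sum is at least $n^{-o(1)}\sum_l\phi_{2,l}^2W_{lj}^2$, with $l$ running over the layer after $j$. For such $l$, the event $|m_l|\le1$ has probability at least $c/L$. For small $c'$, the event $\sqrt n|W_{lj}|\le c'/L$ has at most half that probability. By Fact 1 the sum is at least $n^{-o(1)}$. Finally, $|y_j-y_j^\perp|\lesssim n^{-1/2}$. ∎

**Lemma A4.** *The entries of $u$, $\xi$ and $\beta+J^\top g$ are $\lesssim1$. For independent inputs,*
$$\langle\xi(x),\xi(x')\rangle\lesssim\sqrt n,\qquad\langle g(x),g(x')\rangle\lesssim\sqrt n .$$
*Hence $|\mathbb E_x\xi\xi^\top|$, $|\mathbb E_xgg^\top|$ and $|\mathbb E_x\xi|^2$ are all $\lesssim\sqrt n$.*

*Proof.* Let $B(x)$ be $B$ with $\Gamma(x)$ in place of $D$. The chain rule gives $\beta+J^\top g=B(x)^\top a$. The entrywise bounds are then Gaussian tail bounds.

Consider the exactly diagonal covariance in Lemma A1. Under it, the pairs $(\xi_j,\Psi_{jj})$ at the two inputs are independent and centered, given $m_j$. That covariance is nondegenerate once $m_j$ is omitted in the first layer, so its perturbation changes expectations by $\tilde O(n^{-1/2})$. Fact 1 now gives, in each layer,
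$$\sum_j\xi_j(x)\xi_j(x')\lesssim\sqrt n,\qquad\sum_j\Psi_{jj}(x)\Psi_{jj}(x')\lesssim\sqrt n. \tag{A5}$$

By Fact 2,
$$\langle g(x),g(x')\rangle=\sum_j\Psi_{jj}(x)\Psi_{jj}(x')\,\langle B_j(x),B_j(x')\rangle+\tilde O(\sqrt n).$$
Follow the two images $q,q'$ of the $j$th basis vector through the layers. At layer $\ell$, let $P$ project onto the span of the two incoming activation vectors. The gates depend on the weights only through that span. So this layer replaces $\langle q,q'\rangle$ by
$$\vartheta_\ell\langle q,q'\rangle+\tilde O\big(n^{-1/2}+|Pq||Pq'|\big),$$
where $\vartheta_\ell\in[0,1]$ is twice the conditional probability that both gates are open.

The projection has rank at most two and the products are bounded, so $\sum_j|Pq||Pq'|\lesssim1$. Thus $\langle B_j(x),B_j(x')\rangle$ depends only on the layer of $j$, up to errors whose absolute values sum to $\lesssim\sqrt n$. The bound for $g$ now follows from (A5).

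The last claim follows by averaging. For example, $|\mathbb E_xgg^\top|^2=\mathbb E_{x,x'}\langle g(x),g(x')\rangle^2$. ∎

## Appendix B: A chain rule for Hermite moments

We prove Proposition 1. The main step is that, for $1\le k\le6$,
$$T_k[\sigma(u_j)]=\sum_\pi\phi_{|\pi|,j}\bigotimes_{b\in\pi}T_{|b|}[u_j]+E_k(j),\qquad\big(\mathbb E|E_k(j)|^2\big)^{1/2}\lesssim n^{-1/56}. \tag{CHAIN}$$

Drop the index $j$ and put $\rho=n^{-1/56}$. Define the smoothing operator $Uh(x)=\mathbb E_{x'}h(\rho x+\sqrt{1-\rho^2}\,x')$. It satisfies $T_k[Uh]=\rho^kT_k[h]$. Also put
$$t^2=\frac{1-K_\ell(\rho^2)}{s_\ell^2}=1+\tilde O(\rho^2),\qquad\tilde\phi(m)=\mathbb E\,\sigma(m+tG).$$

Let $x_1,x_2$ be two independent noisy copies of $x$, as in the definition of $U$. Then
$$\mathbb E\big[U\sigma(u)-\tilde\phi(Uu)\big]^2=\mathbb E\prod_{i=1,2}\big[\sigma(u(x_i))-\tilde\phi(Uu(x))\big].$$
Condition on the inputs and the earlier layers. The triple $(u(x_1),u(x_2),Uu(x))$ is Gaussian. By Lemma A1, its covariance is within $\tilde O(n^{-1/2})$ of that of $(M+tG_1,M+tG_2,M)$. Here $M,G_1,G_2$ are independent centered Gaussians with variances $K_\ell(\rho^2)/s_\ell^2,1,1$.

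For the latter triple the product has mean zero. Couple the two triples through the square roots of their covariances. They then differ by $\tilde O(n^{-1/4})$, so the displayed quantity is $\lesssim n^{-1/4}$. Since $|T_k[h]|^2\le k!\,\mathbb E_xh^2$, we obtain, in $L^2$ over the weights,
$$\rho^kT_k[\sigma(u)]=\mathbb E_x\nabla^k\tilde\phi(Uu)+\tilde O(n^{-1/8}).$$

Expand the derivative by the ordinary chain rule. The Hermite series of $u$ and Fact 3 give
$$\rho^{-i}\nabla^iUu=T_i[u]+O\big(\rho\,(\mathbb E_xu^2)^{1/2}\big)$$
in every $L^q(x)$, for $0\le i\le6$. The derivatives of $\tilde\phi$ of orders one to seven are bounded, and are within $\tilde O(\rho^2)$ of those of $\phi$. Dividing by $\rho^k$ gives (CHAIN), since $\rho^{-6}n^{-1/8}=\rho$.

Now stack tensors as rows indexed by neurons. By Markov's inequality, $E_k\approx0$. Removing the one-block partition from (CHAIN) gives $T_k[\xi_j]$, while (NET) gives
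$$T_k[u]=1_{k=1}V+J\,T_k[\xi].$$
The rows of $T_k[u]$ have norm $\lesssim1$. The stacks of $A_k(j)$ and $X_k(j)$ are bounded matrices, because row-wise tensor products preserve boundedness. Induction on $k$ therefore gives $T_k[\xi]\approx X_k$, with $X_1=0$.

Finally, $T_k[F]=1_{k=1}w+a^\top B\,T_k[\xi]$. The vector $a$ is independent of $B(T_k[\xi]-X_k)$, so Fact 2 finishes the proof. ∎

## Appendix C: The price of a cycle

### 1. Two bounds

**Trees are bounded.** A node is a weighted diagonal tensor, which is bounded. It remains to show that joining bounded tensors $X$ and $Y$ along one leg preserves boundedness.

Take any flattening of the result. After exchanging $X$ and $Y$ if necessary, $X$ has an output leg and $Y$ has an input leg. Direct the joint from $Y$ to $X$. The flattening is then a product of flattenings of $X$ and $Y$, each tensored with an identity. In particular, every diagram is bounded, and so is $A_k$.

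**Cycles are small.** Consider a connected network of nodes and bounded matrices that has exactly one cycle. Suppose that each node of the cycle has a branch leading to open legs, and that one edge of the cycle is flat. Then the resulting tensor has Euclidean norm $\lesssim1$.

Indeed, the branches apply bounded operators to the indices $j_1,\dots,j_r$ on the cycle. The squared norm is therefore
$$\lesssim\sum_{j_1,\dots,j_r}(M_1)_{j_1j_2}^2\cdots(M_r)_{j_rj_1}^2 .$$
Bound the flat factor by $\tilde O(1/n)$. Sum along the remaining path, using that rows and columns have norm $\lesssim1$. The last index contributes $nL$, and the claim follows.

### 2. Proof of Proposition 2

Start from one vertex or one triangle of $\mathcal G$. Absorb the other vertices one at a time, hub first. Each has a leg joined to the absorbed part and a leg that is not. It therefore multiplies the Euclidean norm by at most the norm of one of its flattenings. Starting from a vertex that carries $\hat A_k-A_k$ and telescoping shows that $\mathcal G(\hat A)\approx\mathcal G(A)$.

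Next expand each $A_k$ into diagrams. Suppose that some vertex carries a diagram with several nodes. This diagram has two end nodes with at least two legs each, so its contracted legs do not all lie on one node.

In an admissible graph, the neighbors of any vertex form a connected subgraph. Hence two adjacent neighbors attach to different nodes of the diagram. Their triangle contains a cycle through an internal edge, which is flat by Lemma A3. The graph is simple and nodes have degree at least three, so the cycle bound applies. Absorbing the other vertices shows that this term has norm $\lesssim1$.

It remains to treat the terms in which every diagram has one node. Each edge of $\mathcal G$ then carries a Gram matrix, which we split into its diagonal and off-diagonal parts. Both parts are bounded.

Suppose that some edge is off-diagonal, and take a triangle containing it. If the other two edges are diagonal, the term vanishes. Otherwise two off-diagonal edges meet at a vertex. That vertex has at most one $y$-leg, so one of these two edges is of type $e$–$e$ or $e$–$y$, and is flat. The term again has norm $\lesssim1$.

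The terms in which all edges are diagonal sum to $\sum_j\mathcal G(Z(j))$. Deleting some of the $Z(j)$ only sets some node weights to zero, which does not affect the argument. ∎

### 3. Proof of Proposition 4

Contraction with $e_i^{\otimes k}$, for $k\ge2$, attaches a *probe* node whose index $i$ is an open leg. Suppose that a probe meets two different nodes of a diagram. Contract those two legs first. The cycle bound gives norm $\lesssim1$. The remaining contractions are with unit vectors or through bounded operators, so they preserve this bound.

Each probe may therefore be assumed to meet a single node. It then contributes the entrywise product of at least two Gram matrices. By Lemma A3, up to Euclidean norm $\lesssim1$, this product is the identity if all the legs carry $e$, and zero otherwise.

In (P1), only one leg escapes the probe. So only one-node diagrams with index $i$ survive, and $\langle e_i,y_i\rangle\lesssim n^{-1/2}$ gives both formulae.

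In (P2), one-node diagrams contribute only to $i=j$. The other survivors have two nodes, with $k$ legs at $i$ and two legs at $j$. The root of the original tree is $i$, or $j$, or a binary root above both. These three cases give the three terms of (P2). ∎

## Appendix D: Splitting an almost orthogonal tensor

We prove Proposition 3.

**Equalizing the weights.** The Gram matrix of the vectors $e_j^{\otimes2}\in\mathbb R^{n^2}$ is within Euclidean distance $\lesssim1$ of the identity. Polar decomposition gives orthonormal $q_j$ with $\sum_j|q_j-e_j^{\otimes2}|^2\lesssim1$. After flipping signs, $\hat Y\approx\sum_j|\lambda_j|q_j^{\otimes3}$.

Flatten this three-leg tensor, and apply $t\mapsto\min(n^\eta t,1)$ to its singular values. This operation is $n^\eta$-Lipschitz in Euclidean norm. To see this, pass to symmetric dilations and extend the function to an odd function $h$. If $M,M'$ have eigenpairs $(\mu_i,b_i)$ and $(\mu'_l,b'_l)$, then
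$$|h(M)-h(M')|^2=\sum_{i,l}\big(h(\mu_i)-h(\mu'_l)\big)^2\langle b_i,b'_l\rangle^2,$$
which gives the claim.

Next project onto the symmetric tensors whose flattenings have norm at most one. The result is
$$P=P_0+E,\qquad P_0=\sum_j\omega_jq_j^{\otimes3},\qquad\omega_j=\min(n^\eta|\lambda_j|,1),\qquad|E|\le\delta\sqrt n,$$
with $\delta=n^{-c}$. Call $j$ *good* if $\omega_j=1$ and $|E(q_j,\cdot,\cdot)|\le\sqrt\delta$. All but $\delta n$ of the indices with $\omega_j=1$ are good.

**Generating candidates.** Draw a standard Gaussian $G\in\mathbb R^{n^2}$. Take both signs of the top eigenvector of $P(G,\cdot,\cdot)$. Apply the normalized iteration $q\mapsto P(q,q,\cdot)$ to each, $O(\log n)$ times.

Fix a good $j$ and write $G=tq_j+G^\perp$. By Fact 4, $\|P(G^\perp,\cdot,\cdot)\|=O(\sqrt{\log n})$ with probability at least $1/2$. Independently, $t\ge K\sqrt{\log n}$ with probability at least $n^{-K^2}$. For a large absolute $K$, one of the two starting vectors is then within $1/100$ of $q_j$.

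Expanding $P(q,q,\cdot)$ around $q_j$ shows that an iteration takes an error $\epsilon$ to at most $4\epsilon^2+O(\sqrt\delta)$. So $n^{K^2+1}$ trials produce, with overwhelming probability, a candidate within $O(\sqrt\delta)$ of every good $q_j$.

**Selecting.** Put $\nu=\delta^{1/8}$, and accept a candidate $q$ if $P(q,q,q)\ge1-\nu^2$. The candidates just constructed are accepted. Since the flattenings have norm at most one, every accepted $q$ satisfies
$$P(q,q,\cdot)=q+O(\nu),\qquad P(q,\cdot,\cdot)=q\otimes q+O(\nu).$$
For accepted $q,q'$, evaluate $P(q,q,q')$ in both ways. This gives $\langle q,q'\rangle=\langle q,q'\rangle^2+O(\nu)$, so the inner product is within $O(\nu)$ of $0$ or of $1$.

Keep a maximal set of accepted vectors with pairwise inner products at most $1/2$. Each good $q_j$ is within $O(\sqrt\nu)$ of a kept vector, and no two kept vectors are that close to the same $q_j$.

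**Counting false outputs.** For the analysis, apply $q\mapsto P(P(q,q,\cdot),q,\cdot)$ to all kept vectors. This map preserves the unit ball, and any bounded number of applications moves each kept vector by $O(\nu)$.

The map is a linear contraction applied to $q^{\otimes3}$. If the current Gram matrix is $\Sigma$, the next one therefore has norm at most
$$1+\max_i\sum_{l\ne i}|\Sigma_{il}|^3\le1+O(\nu)\|\Sigma\|.$$
Initially $\|\Sigma\|\le n^{O(1)}$. After $O(1)$ applications we thus have vectors $\tilde q=q+O(\nu)$ whose Gram matrix has norm at most $2$. Consequently
$$\sum_qE(\tilde q,\tilde q,\tilde q)^2\le2\delta^2n .$$

All but $2\delta^2n/\nu^2\ll n$ of the kept vectors therefore satisfy $P_0(q,q,q)\ge1-O(\nu)$. For each of these, $\omega_j\langle q,q_j\rangle\ge1-O(\nu)$ for some $j$. So $q$ is within $O(\sqrt\nu)$ of a $q_j$ with $\lambda_j\ne0$.

Finally, view each kept vector as an $n\times n$ matrix and output its top singular vector. All but $\ll n$ of the $q_j$ are within $n^{-1/4}$ of $\pm e_j^{\otimes2}$, which completes the proof. ∎
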